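\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\diam}{diam}

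\title{Generalization Bounds for Strongly Mixing Data using an Equivalence between Private and Reversible Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
\noindent We extend online-to-batch conversion to strongly mixing ($\alpha$-mixing) data, and we identify exactly which learning problems admit the online learners that the extension uses. Call an online learner \emph{reversible} if the distribution it computes from the past can, on most rounds, be reproduced in total variation from the future alone. We show that reversible learners give excess risk and generalization bounds for every strongly mixing source, uniformly in the marginal distribution. Our central result is that, for an arbitrary bounded loss, a reversible learner with sublinear regret exists if and only if the problem is learnable with approximate differential privacy. This is a version of the equivalence between private and online learning that holds for all bounded losses. It implies that every privately learnable problem is learnable from strongly mixing data. Small regret and Wasserstein stability do not suffice for this: we give a problem that has both and that no algorithm learns from geometrically mixing data. Finally, a bound $s(\gamma)$ on the sequential fat-shattering dimension guarantees generalization under strong mixing if and only if $\liminf_{\gamma\to0}\gamma s(\gamma)=0$.
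\end{abstract}

\section{Introduction}

A batch learner receives a sample $Z_1,\dots,Z_n$ and returns a hypothesis. Its \emph{generalization error} is the amount by which the risk of that hypothesis exceeds its training loss. Its \emph{excess risk} is the amount by which the risk exceeds that of the best comparator. Online-to-batch conversion \cite{CCG,LN} bounds these quantities by the regret of an online learner. For independent data it rests on one observation. The hypothesis of round $t$ is chosen before $Z_t$ is seen, so its loss on $Z_t$ is an unbiased estimate of its risk.

Agarwal and Duchi \cite{AD}, Chatterjee, Mukherjee and Sethi \cite{CMS}, and Ab\'el\`es, Clerico and Neu \cite{ACN} carried the method over to dependent data. Each assumes that the conditional law of a distant observation, given the past, is close to the stationary law, either in total variation or on all the loss functions at once. The observation above then remains approximately true.

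Rosenblatt's \emph{strong mixing} \cite{Ros}, the weakest of the classical mixing conditions, gives no such guarantee. It asks only that each past event be nearly independent of each event in the distant future. For example, the random walk on a bounded-degree expander is strongly mixing after a constant number of steps, however large the graph is. Yet its past confines its position after those steps to a set of constant size, and an online learner can fit that set. So it is unclear whether online learning says anything about such data.

A second question is raised in \cite{CMS}. That work introduces Wasserstein stability for online learners and suggests that it may connect learning from dependent data with differential privacy. For binary classification, private and online learnability are equivalent \cite{ALMM,BLM}. This equivalence was recently shown to fail for partial classes and for infinite label spaces \cite{Sep}. Which property of an online learner, then, corresponds to privacy in general? We show that one notion of stability addresses both questions.

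\subsection{Main Results}

In round $t$ an online learner plays a distribution $P_t$ over hypotheses, computed from $z_1,\dots,z_{t-1}$. Imagine a second learner that reads the same sequence backwards and plays $Q_t$, computed from $z_{t+1},\dots,z_m$. We call the first learner \emph{$\kappa$-reversible} if the second can be chosen so that $\sum_t\tv(P_t,Q_t)\le\kappa m$ on every sequence. Our first result is a conversion for such learners (Theorems~\ref{th:risk} and~\ref{th:gen}).

\begin{theorem*}
A $\kappa$-reversible online learner with average regret $r$, run on every $\tau$-th observation of a source with strong mixing coefficients $\alpha(\cdot)$, has excess risk at most $r+2\kappa+16\alpha(\tau)$. A reversible learner for regression with the loss class gives a bound of the same form on the generalization error of every batch learner.
\end{theorem*}

Reversibility looks like a severe demand. The sequence is adversarial, and $P_t$ and $Q_t$ are computed from disjoint parts of it. Our central result (Theorem~\ref{th:equiv}) says exactly when the demand can be met.

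\begin{theorem*}
A learning problem with a bounded loss is learnable with approximate differential privacy if and only if it has an $o(1)$-reversible online learner with sublinear regret.
\end{theorem*}

Nothing is assumed about the loss beyond boundedness and measurability. The theorem covers regression, partial classes, infinite label spaces and stochastic optimization. Both reductions keep the hypothesis space, so it also covers proper learning.

Together, the two results turn a privacy guarantee for i.i.d.\ data into a guarantee for dependent data. Every privately learnable problem can be learned from any strongly mixing source, with a number of observations that is linear in the mixing time and independent of the marginal (Corollary~\ref{cor:private}). Our last results (Theorems~\ref{th:threshold} and~\ref{th:noconv}) determine what online complexity guarantees without reversibility.

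\begin{theorem*}
A bound $\sfat_\gamma\le s(\gamma)$ on the sequential fat-shattering dimension of the loss class guarantees generalization under strong mixing if and only if $\liminf_{\gamma\to0}\gamma s(\gamma)=0$. Moreover, there is a problem with regret $\widetilde O(\sqrt m)$, and with Wasserstein-stable learners of sublinear regret, on which every batch learner has worst-case excess risk at least $1/5$ over geometrically mixing sources, at every sample size.
\end{theorem*}

The reduction from private to reversible learning uses Ramsey's theorem, so its horizons are very large. This is unavoidable for that reduction (Remark~\ref{rem:tower}). The guarantees derived from it establish distribution-free learnability. They do not improve the known rates for classes with small bracketing numbers.

\subsection{Overview of Proof Techniques}

Under strong mixing the past may know a great deal about the future, but the two cannot agree on anything that is really random. If $P_t$ is close to $Q_t$, Grothendieck's inequality shows that $P_t$ is almost as close to an \emph{independent copy} of $Q_t$. The loss of that copy is an unbiased estimate of its risk, and this restores the conversion.

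To obtain a reversible learner from a private one, we first average the private learner over subsamples. On two independent samples from one distribution, its outputs are then close in Hellinger distance. In particular, they are close on two randomly interleaved subsequences of a fixed sequence. We need the same conclusion when one subsequence lies entirely before the other. Hellinger distance is Hilbertian, and Hilbert's inequality shows that on a Ramsey-homogeneous set of rounds the order of the indices hardly matters. Hence, against any random sequence, all but a bounded number of rounds can be served by a past and a future subsample that agree. The minimax theorem gives one learner for all sequences. Conversely, a reversible learner has similar outputs on independent samples, and we aggregate these outputs privately.

The lower bounds use distance functions on expanders that are locally trees or locally Hamming cubes. Online complexity depends only on the local geometry, while the mixing rate is governed by the global expansion.

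\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:otb} proves the conversion, and Section~\ref{sec:equiv} proves the equivalence with privacy. Section~\ref{sec:app} contains the sharp threshold and the impossibility result. Section~\ref{sec:disc} lists open questions.

\section{Related Works}\label{sec:related}

Under $\beta$-mixing, blocking reduces uniform convergence to the independent case \cite{Yu}. Under strong mixing that reduction is not available. The usual substitutes are bracketing numbers \cite{AP}, sup-norm covers \cite{SC}, and Hilbert space structure \cite{SHS}. Adams and Nobel \cite{AN} prove uniform convergence of VC classes along each fixed ergodic process, with no rate that is uniform over processes. Dawid and Tewari \cite{DT} relate online learning to learning from general processes, with risk measured under conditional laws. We measure risk under the marginal law, as \cite{AD,CMS,ACN} do. The coefficients in those three works involve a single future observation, so their assumptions and strong mixing are formally incomparable.

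The equivalence of private and online binary classification is due to Alon, Livni, Malliaris and Moran \cite{ALMM} and Bun, Livni and Moran \cite{BLM}. The implication from private to online learning was extended to regression by Jung, Kim and Tewari \cite{JKT}, and to general classification by Fioravanti et al.\ \cite{FHMST}. Golowich \cite{Gol} proved a converse for regression under a growth condition, which we use in Section~\ref{sec:app}. Abernethy et al.\ \cite{Aber} analyze online learners through a stability notion modeled on privacy.

Several of our tools have precedents. Applying Ramsey's theorem to a private learner is an idea of \cite{Bun,ALMM}. The connection between privacy and stability in total variation on i.i.d.\ samples is due to \cite{GKM,BGH,KKMV}. Lemma~\ref{lem:avg} and the aggregation step of Lemma~\ref{lem:toprivate} are self-contained versions of that connection, the latter in the style of \cite{NRS,TCKMS}. Lemma~\ref{lem:order} is a finite form of the stability of Hilbert space in the sense of Krivine and Maurey \cite{KM}. Covariance inequalities for strongly mixing Hilbert-valued variables go back to Dehling and Philipp \cite{DP}. Quotients of the cube by a code were used by Khot and Naor \cite{KN} to obstruct metric embeddings. To our knowledge, reversible learners, their equivalence with private learners, and the consequences for strong mixing are new.

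\subsection{Recent Work}

The closest recent result is \cite{Sep}. It gives partial and multiclass concept classes of finite Littlestone dimension that are not privately learnable. Thus some condition on the online learner is needed in any general equivalence, and Theorem~\ref{th:equiv} supplies one that is necessary and sufficient. The works \cite{MY,ST,SCP} concern the quantitative sample complexity of private PAC learning, which we do not address. Sharp uniform convergence under Dobrushin's condition, a total variation assumption of a different kind, is proved in \cite{Dob}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\ip{P}{c}=\int c\,dP$ and $[m]=\{1,\dots,m\}$. Hilbert spaces are real. For probability measures with densities $p,q$ with respect to a common measure $\mu$, put
\[
\tv(P,Q)=\int(p-q)_+\,d\mu,\qquad \hel(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}.
\]
By Cauchy--Schwarz, $\tv\le\hel$.

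\subsection{Hilbert Space Inequalities}

We use three classical inequalities; see \cite{Pis}, \cite{HLP} and \cite{BLMbook} respectively. The last two follow from their scalar forms by summing over an orthonormal basis.

\begin{lem}\label{lem:classical}
\begin{enumerate}[label=(\alph*),nosep]
\item (Grothendieck) For a real matrix $(a_{ij})$ and unit vectors $x_i,y_j$,
\[
\textstyle\sum_{i,j}a_{ij}\ip{x_i}{y_j}\le2\max_{s_i,t_j\in\{\pm1\}}\sum_{i,j}a_{ij}s_it_j .
\]
\item (Hilbert) For unit vectors $x_1,\dots,x_L,y_1,\dots,y_L$, we have $\bigl|\sum_{i\ne j}\ip{x_i}{y_j}/(j-i)\bigr|\le\pi L$.
\item (Efron--Stein) Let $S,S'$ be independent i.i.d.\ samples of size $b$ from one distribution, and let $S^{(i)}$ be $S$ with its $i$-th entry taken from $S'$. For a bounded Hilbert-valued function $u$,
\[
\textstyle\E\|u(S)-u(S')\|^2\le\sum_{i=1}^b\E\|u(S)-u(S^{(i)})\|^2 .
\]
\end{enumerate}
\end{lem}

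\subsection{Mixing Processes}

\begin{defn}[Strong mixing]
For $\sigma$-algebras $\cA,\cB$, let
\[
\alpha(\cA,\cB)=\sup_{E\in\cA,\,E'\in\cB}|\Pr(E\cap E')-\Pr(E)\Pr(E')| .
\]
A \emph{source} is a random sequence $(Z_t)_{t\ge1}$ whose terms share a marginal law $\cD$. Its strong mixing coefficients are
\[
\alpha(\tau)=\sup_t\alpha\bigl(\sigma(Z_s:s\le t),\,\sigma(Z_s:s\ge t+\tau)\bigr).
\]
\end{defn}

\begin{lem}\label{lem:mix}
\begin{enumerate}[label=(\alph*),nosep]
\item If $(U_t)$ is i.i.d.\ and independent of $(Z_t)$, and $\psi$ is measurable, then the coefficients of $(\psi(Z_t,U_t))_t$ are at most those of $(Z_t)$.
\item Consider a finite Markov chain with a symmetric transition matrix, started from the uniform law. If all eigenvalues but one have modulus at most $\lambda<1$, then $\alpha(\tau)\le\lambda^\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a), a past event and a future event involve independent sets of the $U_t$. Their covariance is therefore the average of their covariances conditionally on $(U_t)$. In (b), the Markov property shows that the covariance equals $\mathrm{Cov}(\varphi(Z_t),\varphi'(Z_{t+\tau}))$ for some $[0,1]$-valued $\varphi,\varphi'$. This has modulus at most $\lambda^\tau$.
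\end{proof}

\subsection{Problem Setup}

A \emph{learning problem} consists of standard Borel spaces $\cZ$ of instances and $\cH$ of hypotheses, a measurable loss $\ell:\cH\times\cZ\to[0,1]$, and a nonempty set $\cF\subseteq\cH$ of comparators. We take $\cF$ countable only so that suprema are measurable. Write $\ell_z=\ell(\cdot,z)$ and $L_\cD(h)=\E_{Z\sim\cD}\,\ell(h,Z)$.

A \emph{batch learner} $A$ maps a sample $S$ measurably to a distribution $A(S)$ on $\cH$. Its \emph{excess risk} is $\E\ip{A(S)}{L_\cD}-\inf_\cF L_\cD$. It is \emph{$a$-accurate}, where $a\ge0$, if its excess risk is at most $a$ on i.i.d.\ samples from every $\cD$.

For a countable class $\cG$ of measurable functions $\cZ\to[0,1]$, let
\[
\Gamma_n(\cG)=\sup_{g\in\cG}\Bigl(\ip{\cD}{g}-\frac1n\sum_{t=1}^ng(Z_t)\Bigr).
\]
If $\cG$ is the \emph{loss class} $\{\ell(f,\cdot):f\in\cF\}$, then $\Gamma_n(\cG)$ bounds the generalization error of every batch learner with outputs in $\cF$.

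\begin{defn}
The class $\cG$ \emph{generalizes under strong mixing} if the following holds for every sequence $\bar\alpha(\tau)\to0$. The supremum of $\E\,\Gamma_n(\cG)$, over all sources with $\alpha\le\bar\alpha$ and with any marginal, tends to $0$ as $n\to\infty$.
\end{defn}

A \emph{regression problem for $\cG$} has instances $(z,y)\in\cZ\times\{0,1\}$, loss $|h(z)-y|$, and comparators $\cG$. Its hypothesis space may be any standard Borel family of $[0,1]$-valued functions that contains $\cG$ and makes the loss measurable.

\subsection{Differential Privacy}

A batch learner $A$ is \emph{$(\eps,\delta)$-private} \cite{DMNS} if $A(S)(E)\le e^\eps A(S')(E)+\delta$ for all measurable $E$ and all $S,S'$ that differ in one entry.

\begin{defn}\label{def:private}
A problem is \emph{privately learnable} if for every $\eta>0$ there are $k\in\mathbb N$, $\eps<\infty$, and an $\eta$-accurate $(\eps,\eta/k)$-private learner that uses $k$ instances.
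\end{defn}

This asks less than the customary definitions, which fix $\eps$ and make $\delta$ negligible in $k$. Theorem~\ref{th:equiv} shows that the difference does not matter.

\subsection{Reversible Online Learners}

An \emph{online learner} with horizon $m$ is a sequence of measurable maps $P_t=P_t(z_1,\dots,z_{t-1})$, $t\in[m]$, with values in the distributions on $\cH$. It has \emph{regret at most $rm$} if
\[
\sum_{t=1}^m\bigl(\ip{P_t}{\ell_{z_t}}-\ell(f,z_t)\bigr)\le rm\qquad\text{for all }z\in\cZ^m,\ f\in\cF .
\]

\begin{defn}[Reversibility]
The learner is \emph{$\kappa$-reversible} if there are measurable maps $Q_t=Q_t(z_{t+1},\dots,z_m)$ such that
\[
\sum_{t=1}^m\tv(P_t,Q_t)\le\kappa m\qquad\text{for all }z\in\cZ^m .
\]
\end{defn}

For comparison, the stability of \cite{CMS} bounds the Wasserstein distance between $P_t$ and $P_{t+1}$. On a bounded metric space that distance is at most $\diam(\cH)\,\tv(P_t,P_{t+1})$.

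\section{Generalization Error Bounds for Strongly Mixing Processes}\label{sec:otb}

Throughout this section, $(Z_t)$ is any source and $\tau\ge1$ is any integer.

\begin{theorem}[Excess risk]\label{th:risk}
Run a $\kappa$-reversible online learner with horizon $m$ and regret at most $rm$ on $Z_\tau,Z_{2\tau},\dots,Z_{m\tau}$. Then $\frac1m\sum_tP_t$ has excess risk at most $r+2\kappa+16\alpha(\tau)$.
\end{theorem}

\begin{theorem}[Generalization error]\label{th:gen}
Suppose a regression problem for $\cG$ has a $\kappa$-reversible online learner with horizon $m$ and regret at most $rm$, where $r\ge0$. Then for every $n$,
\[
\E\,\Gamma_n(\cG)\le2\bigl(r+2\kappa+16\alpha(\tau)\bigr)+\frac{m\tau}n .
\]
\end{theorem}

Both theorems rest on a decoupling lemma.

\begin{lem}\label{lem:decouple}
Let $P$ and $Q$ be random distributions on $\cH$, measurable with respect to $\cA$ and $\cB$ respectively. Let $Q'$ be a copy of $Q$ that is independent of $P$. Then
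\[
\E\,\tv(P,Q')\le\E\,\tv(P,Q)+8\alpha(\cA,\cB).
\]
\end{lem}
\begin{proof}
Suppose first that $\cH$ is finite and that $P$ and $Q$ take finitely many values $p_i$ and $q_j$. For a distribution $p$, let $x_p\in L^2(\cH\times(0,1))$ be the indicator of $\{(h,s):s<p(h)\}$, with counting measure on $\cH$. These are unit vectors, and $\ip{x_p}{x_q}=1-\tv(p,q)$. Put
\[
a_{ij}=\Pr(P=p_i,Q=q_j)-\Pr(P=p_i)\Pr(Q=q_j).
\]
Then $\sum a_{ij}\ip{x_{p_i}}{x_{q_j}}=\E\,\tv(P,Q')-\E\,\tv(P,Q)$. For signs $s_i,t_j$, the sum $\sum a_{ij}s_it_j$ is the covariance of an $\cA$-measurable sign and a $\cB$-measurable sign. It is therefore at most $4\alpha(\cA,\cB)$, and Lemma~\ref{lem:classical}(a) gives the claim.

For finite $\cH$ and general $P,Q$, round them to finer and finer finite nets of the simplex. For general $\cH$, take increasing finite partitions that generate its $\sigma$-algebra. The total variation distance on these partitions increases to the full distance, so monotone convergence completes the proof.
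\end{proof}

\begin{lem}\label{lem:key}
Run a $\kappa$-reversible learner with regret at most $rm$ on $W_t=Z_{t_0+(t-1)\tau}$, $t\in[m]$, where $t_0\ge1$. For every random comparator $\hat f\in\cF$,
\[
\frac1m\sum_{t=1}^m\E\ip{P_t}{L_\cD}\le\frac1m\sum_{t=1}^m\E\,\ell(\hat f,W_t)+r+2\kappa+16\alpha(\tau).
\]
\end{lem}
\begin{proof}
Let $Q_t'$ be a copy of $Q_t$ that is independent of the source. The function $c_t=L_\cD-\ell_{W_t}$ takes values in $[-1,1]$, and $\E\ip{Q_t'}{c_t}=0$. The observations that determine $P_t$ precede those that determine $Q_t$ by at least $\tau$ steps. By Lemma~\ref{lem:decouple},
\[
\E\ip{P_t}{c_t}=\E\ip{P_t-Q'_t}{c_t}\le2\E\,\tv(P_t,Q_t')\le2\E\,\tv(P_t,Q_t)+16\alpha(\tau).
\]
Average over $t$. Then apply the reversibility and regret bounds, both of which hold for every realization.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{th:risk} and~\ref{th:gen}]
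For Theorem~\ref{th:risk}, apply Lemma~\ref{lem:key} with a fixed $f\in\cF$ and take the infimum over $f$.

For Theorem~\ref{th:gen}, draw fair bits $Y_t$ and points $Z_t'\sim\cD$, independently of each other and of the source. Let $\tilde Z_t=(Z_t,0)$ if $Y_t=0$, and $\tilde Z_t=(Z_t',1)$ otherwise. By Lemma~\ref{lem:mix}(a), this source mixes at least as fast as $(Z_t)$. Under its marginal the label is a fair bit independent of the point, so every hypothesis has risk $1/2$.

Let $\hat g\in\cG$ be any measurable function of $Z_1,\dots,Z_n$, and put $e_t=\E[\ip{\cD}{\hat g}-\hat g(Z_t)]$. The expected loss of $\hat g$ on $\tilde Z_t$ is
\[
\tfrac12\E\,\hat g(Z_t)+\tfrac12\bigl(1-\E\ip{\cD}{\hat g}\bigr)=\tfrac12-\tfrac12e_t .
\]
By Lemma~\ref{lem:key}, the average of $e_t$ over any progression of length $m$ and step $\tau$ is at most $2(r+2\kappa+16\alpha(\tau))$. Such progressions partition all but at most $m\tau$ elements of $[n]$, and $e_t\le1$ on the rest. Finally, let $\hat g$ approach the supremum that defines $\Gamma_n(\cG)$.
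\end{proof}

\section{Reversible Learners and Differential Privacy}\label{sec:equiv}

We now characterize the problems to which Section~\ref{sec:otb} applies with $r$ and $\kappa$ arbitrarily small.

\begin{theorem}[Equivalence]\label{th:equiv}
For every learning problem, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item The problem is privately learnable.
\item For every $\eta>0$ and all large $m$, there is an $\eta$-reversible online learner with horizon $m$ and regret at most $\eta m$.
\item For every $\eta>0$ there is $C$ such that, for all $\eps,\delta\in(0,1/2]$, some $\eta$-accurate $(\eps,\delta)$-private learner uses at most $C\ln(1/\delta)/\eps$ instances.
\end{enumerate}
\end{theorem}

The theorem follows from two quantitative reductions.

\begin{lem}[Private to reversible]\label{lem:toreversible}
For all $k$, $\eps$ and $\zeta\in(0,1]$ there is $N=N(k,\eps,\zeta)$ with the following property. If a problem has an $a$-accurate $(\eps,\delta)$-private learner $A$ using $k$ instances, then for every horizon $m$ it has a $\kappa$-reversible online learner with regret at most $(a+\kappa)m$, where
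\[
\kappa=6\sqrt{k\delta}+\zeta+N/m .
\]
\end{lem}

\begin{lem}[Reversible to private]\label{lem:toprivate}
Let $\eta\in(0,1)$ and $\eps,\delta\in(0,1/2]$. If a problem has an $\eta$-reversible online learner with horizon $m$ and regret at most $\eta m$, then it has a $6\eta$-accurate $(\eps,\delta)$-private learner using $m\lceil32\ln(2/\delta)/(\eps\eta)\rceil$ instances.
\end{lem}

\subsection{From Private to Reversible Learners}

Let $A$ be as in Lemma~\ref{lem:toreversible}, and let $b\ge2k$. For $S\in\cZ^b$, let $B(S)$ be the average of $A(S_{i_1},\dots,S_{i_k})$ over all $k$-tuples of distinct indices in $[b]$. Then $B$ is $a$-accurate and does not depend on the order of $S$.

\begin{lem}\label{lem:avg}
If $\cD$ has finite support and $S,S'\sim\cD^b$ are independent, then
\[
\E\,\hel^2(B(S),B(S'))\le\Delta:=2k^2e^\eps/b+4k\delta .
\]
\end{lem}
\begin{proof}
Only finitely many measures occur, so we may use densities with respect to one measure. Fix $i\in[b]$ and let $q=k/b\le1/2$. Write the density of $B(S)$ as $(1-q)u+qv$, where $u$ averages over the tuples that avoid $i$ and $v$ averages over those that contain $i$.

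Take a uniform tuple containing $i$, and replace $i$ by a uniform index outside the tuple. The result is a uniform tuple avoiding $i$. Privacy therefore gives $\int_Ev\le e^\eps\int_Eu+\delta$ for all $E$. Hence $v=v_0+v_1$, with $v_0=\min\{v,e^\eps u\}$ and $\int v_1\le\delta$. The function $\varphi_S=\sqrt{(1-q)u+qv}-\sqrt{(1-q)u}$ satisfies
\[
0\le\varphi_S\le\frac{qv_0}{\sqrt{2u}}+\sqrt{qv_1},
\]
where $0/0=0$. Since $\int v_0^2/u\le e^\eps$, we get $\|\varphi_S\|^2\le q^2e^\eps+2q\delta$.

The density $u$ does not depend on $S_i$, and $\varphi_S,\varphi_{S^{(i)}}$ are nonnegative. Thus
\[
\hel^2(B(S),B(S^{(i)}))=\|\varphi_S-\varphi_{S^{(i)}}\|^2\le\|\varphi_S\|^2+\|\varphi_{S^{(i)}}\|^2\le2q^2e^\eps+4q\delta .
\]
Sum over $i$ and apply Lemma~\ref{lem:classical}(c) to the square root of the density of $B(S)$.
\end{proof}

The next lemma lets us pass from interleaved samples to separated ones.

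\begin{lem}\label{lem:order}
For all $b,L_0\in\mathbb N$ and $\xi>0$ there is $N$ with the following property. Let unit vectors $u_I$ be indexed by the $b$-element subsets of a set of $N$ integers. Then that set has a subset $T$, with $|T|\ge L_0$, such that the numbers $\ip{u_I}{u_J}$, for disjoint $I,J\subseteq T$, all lie within $\xi$ of one another.
\end{lem}
\begin{proof}
Put $\xi'=\xi/(3b^2)$, and choose $L\ge3$ with $\pi/(\ln L-1)\le\xi'$. The \emph{pattern} of a disjoint pair $(I,J)$ is the word of length $2b$ that records, in increasing order, which elements of $I\cup J$ belong to $I$ and which to $J$. Color each $2b$-element set by the list, over all patterns, of the integers $\lfloor\ip{u_I}{u_J}/\xi'\rfloor$ obtained by splitting the set according to that pattern. The number of colors depends only on $b$ and $\xi$. For large $N$, Ramsey's theorem gives a set $T$ with $|T|\ge\max\{L_0,L+2b\}$, all of whose $2b$-element subsets have the same color. So there are numbers $c_w$ such that $\ip{u_I}{u_J}\in[c_w,c_w+\xi']$ for all pairs in $T$ with pattern $w$.

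Suppose $w$ has $I,J$ in positions $p,p+1$, and $w'$ arises by exchanging these two letters. Assign the $p-1$ smallest and the $2b-p-1$ largest elements of $T$ to sets $I_0,J_0$ according to the other letters. Choose $t_1<\dots<t_L$ among the remaining elements. Let $x_i=u_{I_0\cup\{t_i\}}$ and $y_j=u_{J_0\cup\{t_j\}}$. The pair defining $\ip{x_i}{y_j}$ has pattern $w$ if $i<j$ and pattern $w'$ if $i>j$. By Lemma~\ref{lem:classical}(b),
\[
\bigl(|c_w-c_{w'}|-\xi'\bigr)\sum_{i<j}\frac1{j-i}\le\Bigl|\sum_{i<j}\frac{\ip{x_i}{y_j}-\ip{x_j}{y_i}}{j-i}\Bigr|\le\pi L .
\]
Since $\sum_{i<j}1/(j-i)\ge L(\ln L-1)$, we obtain $|c_w-c_{w'}|\le2\xi'$. Any two patterns are joined by at most $b^2$ such exchanges. So any two of the inner products differ by at most $2b^2\xi'+\xi'\le\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:toreversible}]
Let $\xi=\zeta^2/100$, and choose $b\ge2k$ with $k^2e^\eps/b\le\xi$. Take $N$ from Lemma~\ref{lem:order} with $L_0=2b+\lceil2b^2/\xi\rceil$. Put
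\[
\sigma=\sqrt{2\Delta+2\xi}\le\sqrt{8k\delta+6\xi},\qquad\rho=2\sigma+\xi\le6\sqrt{k\delta}+\zeta .
\]

\emph{A game.} Fix $h_0\in\cH$. A \emph{plan} selects one of the following options for each round $t\in[m]$, without looking at the data.
\begin{itemize}[nosep]
\item Choose $b$-element sets $I,J\subseteq[m]$ with $\max I<t<\min J$, and play $P_t=B(z_I)$ and $Q_t=B(z_J)$.
\item Stay idle, and let both $P_t$ and $Q_t$ be the point mass at $h_0$.
\end{itemize}
There are finitely many plans. An adversary selects $\omega=(z,f,e)\in\cZ^m\times\cF\times\{0,1\}$. The cost of round $t$ is
\[
\ip{P_t}{\ell_{z_t}}-\ell(f,z_t)-a\quad\text{if }e=0,\qquad\qquad\tv(P_t,Q_t)\quad\text{if }e=1 .
\]

\emph{Few rounds are bad.} Fix a finitely supported law for $\omega$. Call a round \emph{bad} if each of its options has expected cost greater than $\rho$. We claim that there are fewer than $N$ bad rounds.

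Suppose there are $N$ of them. Let $\mu$ dominate the finitely many measures $B(z_I)$, and define
\[
u_I(\omega,h)=\sqrt{\tfrac{dB(z_I)}{d\mu}(h)} .
\]
These are unit vectors in $L^2(\Pr\otimes\mu)$, and $\|u_I-u_J\|^2=\E\,\hel^2(B(z_I),B(z_J))$. Apply Lemma~\ref{lem:order} to obtain a set $T$ of bad rounds. Let $I$ consist of its first $b$ elements, $J$ of its last $b$ elements, and $T^\circ$ of the rest.

Draw $\mathbf i,\mathbf i'$ uniformly from $(T^\circ)^b$, independently of each other and of $\omega$. Given $\omega$, the tuples $z_{\mathbf i}$ and $z_{\mathbf i'}$ are independent i.i.d.\ samples from the empirical distribution $\cD_\omega$ of $(z_t)_{t\in T^\circ}$. Lemma~\ref{lem:avg} gives $\E\,\hel^2(B(z_{\mathbf i}),B(z_{\mathbf i'}))\le\Delta$. The $2b$ indices are distinct with probability at least $1-2b^2/|T^\circ|\ge1-\xi\ge1/2$. So \emph{some} disjoint pair $I',J'\subseteq T$ has $\|u_{I'}-u_{J'}\|^2\le2\Delta$. By the choice of $T$, \emph{every} disjoint pair in $T$ then has squared distance at most $2\Delta+2\xi=\sigma^2$. Using $\tv\le\hel$, and allowing for repeated indices in $\mathbf i$, we get
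\begin{equation}\label{eq:close}
\E\,\tv(B(z_I),B(z_J))\le\sigma,\qquad\E\,\tv(B(z_I),B(z_{\mathbf i}))\le\sigma+\xi .
\end{equation}

The option $(I,J)$ is available in every round $t\in T^\circ$. Average its cost over these rounds. If $e=1$, the average is $\tv(B(z_I),B(z_J))$. If $e=0$, the accuracy of $B$ on $\cD_\omega$ shows that the average is
\[
\ip{B(z_I)}{L_{\cD_\omega}}-L_{\cD_\omega}(f)-a\le\E_{\mathbf i}\ip{B(z_I)-B(z_{\mathbf i})}{L_{\cD_\omega}}\le\E_{\mathbf i}\,\tv(B(z_I),B(z_{\mathbf i})).
\]
By \eqref{eq:close}, the expected average cost is at most $2\sigma+\xi=\rho$. Hence some round of $T^\circ$ is not bad. This contradiction proves the claim.

\emph{Minimax.} An idle round costs at most $1$. So against each finitely supported law of $\omega$, some plan has expected total cost at most $\rho m+N\le\kappa m$. By von Neumann's theorem, for each finite set of $\omega$'s there is a mixture of plans whose cost is at most $\kappa m$ against each of them. The mixtures form a compact simplex and each constraint is closed. Hence one mixture works for all $\omega$.

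Average $P_t$ and $Q_t$ over this mixture. The averages still depend only on the past and only on the future, respectively. The constraints with $e=0$ give the regret bound. Those with $e=1$, together with the convexity of $\tv$, give $\kappa$-reversibility.
\end{proof}

\subsection{From Reversible to Private Learners}

\begin{proof}[Proof of Lemma~\ref{lem:toprivate}]
Let $\bar P(S)=\frac1m\sum_tP_t(S)$. By Theorem~\ref{th:risk}'s classical i.i.d.\ argument, $\bar P$ is $\eta$-accurate: on an i.i.d.\ sample, $\E\ip{P_t}{L_\cD}=\E\ip{P_t}{\ell_{Z_t}}$, and the regret bound applies. For independent i.i.d.\ samples $S,S'$, the pair $(P_t(S'),Q_t(S))$ has the same law as $(P_t(S),Q_t(S))$. The triangle inequality and convexity then give
\begin{equation}\label{eq:stable}
\E\,\tv(\bar P(S),\bar P(S'))\le2\eta .
\end{equation}

\emph{The learner.} Let $\nu=\eps\eta/4$ and $K=\lceil8\ln(2/\delta)/\nu\rceil$. Split the sample into $K$ batches $S_1,\dots,S_K$ of size $m$. Let $p_1,\dots,p_K$ be the densities of the measures $\bar P(S_i)$ with respect to a common measure $\mu$. Define
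\[
j(h,s)=\#\{i:p_i(h)>s\},\qquad w(j)=(1-\eta)\frac jK\min\{1,e^{\nu(j-K/2)}\},
\]
\[
W(E)=\int_E\int_0^\infty w(j(h,s))\,ds\,d\mu(h).
\]
A change of $\mu$ rescales all the $p_i(h)$ by the same factor, so $W$ does not depend on $\mu$. It depends measurably on the sample, because densities on a standard Borel space can be chosen jointly measurable. Since $\int_0^\infty j(h,s)\,ds=\sum_ip_i(h)$, we have $W\le(1-\eta)\frac1K\sum_i\bar P(S_i)$. So the missing mass $d=1-W(\cH)$ is at least $\eta$. The learner's output distribution is $W$ plus a mass $d$ at a fixed hypothesis $h_0$.

\emph{Privacy.} For $|j-j'|\le1$ we have
\begin{equation}\label{eq:w}
w(j)\le e^{2\nu}w(j')+\frac\delta2\cdot\frac jK .
\end{equation}
Indeed, $w$ is increasing, so only $j'=j-1$ needs checking. If $j\le K/4$, then $w(j)\le e^{-\nu K/4}j/K\le(\delta/2)j/K$. Otherwise $j-1\ge K/8\ge1/\nu$, and $w(j)/w(j-1)\le e^\nu(1+\nu)\le e^{2\nu}$.

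Changing one instance changes one $p_i$, and hence changes each $j(h,s)$ by at most one. Let primes refer to the changed sample, and use one $\mu$ for both samples. Integrating \eqref{eq:w} gives $W(E)\le e^{2\nu}W'(E)+\delta/2$, and likewise with $W$ and $W'$ exchanged. Consequently
\[
d-d'\le e^{2\nu}-1+\delta/2\le\eps\eta+\delta/2\le\eps d'+\delta/2 .
\]
Thus $d\le e^\eps d'+\delta/2$. Since $2\nu\le\eps$, the learner is $(\eps,\delta)$-private.

\emph{Accuracy.} For every $j$,
\[
\frac jK-w(j)\le\eta\frac jK+\frac jK\mathbf 1\{j<K/2\}\le\eta\frac jK+\frac{2j(K-j)}{K^2}.
\]
The product $j(K-j)$ counts the pairs $(i,i')$ with $p_{i'}(h)\le s<p_i(h)$. Integrating over $(h,s)$ yields
\[
d\le\eta+\frac2{K^2}\sum_{i,i'}\tv(\bar P(S_i),\bar P(S_{i'})).
\]
By \eqref{eq:stable}, $\E d\le5\eta$. The risk of the output is at most $\frac1K\sum_i\ip{\bar P(S_i)}{L_\cD}+d$, so the excess risk is at most $6\eta$.
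\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equiv}]
Under (i), both $a$ and $k\delta$ can be made arbitrarily small, so Lemma~\ref{lem:toreversible} gives (ii). Lemma~\ref{lem:toprivate} shows that (ii) implies (iii). Finally, (iii) implies (i) because $\delta\ln(1/\delta)\to0$ as $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:tower}
The number $N$ must have tower-type growth in $k$. At fixed accuracy, thresholds on $2^d$ points are privately learnable from $\mathrm{poly}(\log^*d)$ instances \cite{KLMNS,ABMS}. But a random binary search forces regret $m/2$ for every horizon $m<d$.
\end{remark}

\section{Applications: Learnability under Strong Mixing}\label{sec:app}

Combining the two previous sections gives a guarantee for dependent data whose hypothesis concerns only i.i.d.\ data.

\begin{corollary}\label{cor:private}
Suppose a problem has an $a$-accurate $(\eps,\delta)$-private learner using $k$ instances. Let $\zeta\in(0,1]$ and $a'=a+18\sqrt{k\delta}+\zeta$. There is $m=m(k,\eps,\zeta)$ such that the following hold for all $n\ge m$.
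\begin{enumerate}[label=(\alph*),nosep]
\item One batch learner, using $n$ observations, has excess risk at most $a'+16\alpha(\lfloor n/m\rfloor)$ on every source.
\item If the problem is a regression problem for $\cG$, then $\E\,\Gamma_n(\cG)\le2a'+32\alpha(\tau)+m\tau/n$ for every source and every $\tau$.
\end{enumerate}
In particular, if a regression problem for $\cG$ is privately learnable, then $\cG$ generalizes under strong mixing.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:toreversible} with $\zeta/6$ in place of $\zeta$, and take $m\ge6N/\zeta$. Then $r+2\kappa=a+3\kappa\le a'$. Now use Theorems~\ref{th:risk} and~\ref{th:gen}.
\end{proof}

We next ask what follows from online complexity alone. Consider a complete binary tree of depth $D$ whose internal nodes carry pairs $(z,y)\in\cZ\times\mathbb R$. The class $\cG$ \emph{$\gamma$-shatters} the tree if each root-to-leaf path has a witness $g\in\cG$ with $g(z)\le y-\gamma/2$ wherever the path turns left and $g(z)\ge y+\gamma/2$ wherever it turns right. The largest such $D$ is the \emph{sequential fat-shattering dimension} $\sfat_\gamma(\cG)$. Its finiteness at all scales characterizes online regression \cite{RST}.

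\begin{theorem}[Sharp threshold]\label{th:threshold}
Let $s:(0,\infty)\to[0,\infty)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\liminf_{\gamma\to0}\gamma s(\gamma)=0$, then every class with $\sfat_\gamma\le s(\gamma)$ for all $\gamma$ generalizes under strong mixing.
\item Otherwise there are such a class $\cG$ and $c>0$ for which, for every $n$, some stationary Markov chain with $\alpha(\tau)\le(3/4)^\tau$ has $\E\,\Gamma_n(\cG)\ge c/2$.
\end{enumerate}
\end{theorem}

Part (b) shows that some batch learners fail to generalize. The next theorem shows that all batch learners can fail to learn.

\begin{theorem}[No conversion from regret and small steps]\label{th:noconv}
There is a problem with countable $\cZ$ and countable $\cH=\cF$ that has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item It has online learners with regret $O(\sqrt m\log^{3/2}m)$. For every square $m$, it also has an online learner with regret $O(m^{3/4}\log^{3/2}m)$ and $\tv(P_t,P_{t+1})\le m^{-1/2}$ in every round.
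\item For every $n$, every $\lambda\in(0,1)$ and every batch learner using $n$ observations, there is a stationary source with $\alpha(\tau)\le\lambda^\tau$ on which the excess risk is at least $1/5$.
\end{enumerate}
\end{theorem}

With the discrete metrics on $\cZ$ and $\cH$, this problem meets the boundedness and Lipschitz assumptions of \cite{CMS}, and the second learner in (a) is Wasserstein-stable. So reversibility cannot be replaced by Wasserstein stability in Theorem~\ref{th:risk}. By Corollary~\ref{cor:private}, it cannot be so replaced in Theorem~\ref{th:equiv} either.

The proofs use three published results.

\begin{lem}\label{lem:cited}
\begin{enumerate}[label=(\alph*),nosep]
\item \textup{\cite[Corollary~1.2]{Gol}} Let $\cG$ be a countable class of $[-1,1]$-valued functions on a countable set, with $\liminf_{\gamma\to0}\gamma\sfat_\gamma(\cG)=0$. Fix $\eps,\eta,\eta'\in(0,1)$. There are $(\eps,\delta)$-private learners, using $\delta^{-o(1)}$ i.i.d.\ instances as $\delta\to0$, whose excess absolute loss over $\cG$ is at most $\eta$ with probability at least $1-\eta'$, for every distribution of labeled points.
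\item \textup{\cite{LPS}} There are finite $6$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from one, have modulus at most $2\sqrt5$.
\item \textup{\cite{RST}} There is an absolute constant $C$ such that every finite problem with $\cH=\cF$ and loss class $\cG$ has an online learner with regret at most
\[
C\inf_{\gamma\in(0,1]}\Bigl\{\gamma m+\sqrt m\int_\gamma^1\sqrt{\sfat_u(\cG)\ln(2em/u)}\,du\Bigr\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(a) Suppose first that $\cZ$ is countable. Clip the outputs of the learners in Lemma~\ref{lem:cited}(a) to $[0,1]$. This shows that the regression problem for $\cG$ with $\cH=[0,1]^\cZ$ is privately learnable, so Corollary~\ref{cor:private} applies.

In general, the image of $\cZ$ in $[0,1]^\cG$ is separable. Choose a countable $\cZ'\subseteq\cZ$ whose image is dense in it. For each finite $\cG_0\subseteq\cG$ and $\xi>0$, there is a measurable map $\psi:\cZ\to\cZ'$ with $|g-g\circ\psi|\le\xi$ for all $g\in\cG_0$. So $\Gamma_n(\cG_0)$ exceeds by at most $2\xi$ the value of $\Gamma_n(\cG)$ for the source $(\psi(Z_t))$. That source lives on $\cZ'$ and mixes at least as fast as $(Z_t)$. Apply the countable case on $\cZ'$, and let $\xi\to0$ and $\cG_0\uparrow\cG$.

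(b) For each integer $R\ge1$, take a graph $V_R$ from Lemma~\ref{lem:cited}(b) with girth greater than $10R$. Let $\cZ$ be their disjoint union. Let $d$ be the graph distance, which is infinite between different components. For $\theta\in V_R$, put
\[
g_\theta(z)=\min\{1,d(\theta,z)/R\},
\]
and let $\cG_1$ be the class of all these functions. We claim that $\sfat_\gamma(\cG_1)\le3/\gamma$.

Take a $\gamma$-shattered tree of depth $D\ge1$, so that $\gamma\le1$, and fix one witness for each path. Let $(z_i,y_i)$, $i\in[D]$, be the nodes of the leftmost path. Let $\Theta_i$ be the set of centers $\theta$ of the witnesses of paths that begin with $i$ left turns. A right turn at $(z_i,y_i)$ is also witnessed, so $y_i+\gamma/2\le1$. Hence $g_\theta(z_i)<1$ for all $\theta\in\Theta_i$. If $z_1\in V_R$, it follows that $\Theta_1$ lies within distance $R$ of $z_1$, and that every $z_i$ lies within distance $2R$ of $z_1$. By the girth condition, the distances between all these points are distances in a tree.

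For $i\ge2$, choose $\theta^*\in\Theta_{i-1}$ whose path turns right at $z_i$. Then $d(\theta,z_i)\le d(\theta^*,z_i)-\gamma R$ for all $\theta\in\Theta_i$. For $\theta,\theta'\in\Theta_i$, the four-point inequality for tree metrics gives
\begin{align*}
d(\theta,\theta')+d(\theta^*,z_i)&\le\max\{d(\theta,\theta^*)+d(\theta',z_i),\ d(\theta',\theta^*)+d(\theta,z_i)\}\\
&\le\diam\Theta_{i-1}+d(\theta^*,z_i)-\gamma R .
\end{align*}
So $\diam\Theta_i\le\diam\Theta_{i-1}-\gamma R$. Since $\diam\Theta_1\le2R$, we get $D\le1+2/\gamma\le3/\gamma$, as claimed.

Let $\cG=c\,\cG_1$. Then $\sfat_\gamma(\cG)\le3c/\gamma$ for all $\gamma$, and $\sfat_\gamma(\cG)=0$ for $\gamma>c$. Since $\liminf\gamma s(\gamma)>0$, a small enough $c\in(0,1]$ gives $\sfat_\gamma(\cG)\le s(\gamma)$ for all $\gamma$.

Let $(Z_t)$ be the stationary simple random walk on $V_R$. By Lemma~\ref{lem:mix}(b), $\alpha(\tau)\le(\sqrt5/3)^\tau\le(3/4)^\tau$. The function $g_{Z_1}$ has empirical mean at most $n/R$. It equals $1$ outside a ball of radius $R$. That ball has at most $2\cdot5^R$ vertices, while $|V_R|\ge5^{2R}$. Hence $\Gamma_n(\cG)\ge c\,(1-2\cdot5^{-R}-n/R)$, which exceeds $c/2$ for large $R$.
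\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noconv}]
\emph{The problem.} Write $|x|$ for Hamming weight. For every large even $M$, there is a subspace $C_M\subseteq\mathbb F_2^M$ of dimension $M/2$ such that all nonzero vectors of $C_M$ and of $C_M^\perp$ have weight greater than $M/10$. A random subspace works: at most $2^{0.47M}$ nonzero vectors are forbidden, and each lies in $C_M\cup C_M^\perp$ with probability at most $2\cdot2^{-M/2}$.

Give $V_M=\mathbb F_2^M/C_M$ the quotient Hamming distance $d$. Let $\cZ$ be the disjoint union of the $V_M$, with infinite distance between components, and let $\cH=\cZ\cup\{h_0\}$. For $\theta\in V_M$ and $R=M/100$, set
\[
\ell(\theta,z)=\min\{1,d(\theta,z)/R\},\qquad\ell(h_0,z)=1/2 .
\]

\emph{Online complexity.} Suppose the functions $\ell(\theta,\cdot)$, $\theta\in\cZ$, $\gamma$-shatter a tree of depth $D+1$ with root point $o\in V_M$. As in the previous proof, in the left subtree all witnesses $\theta$ lie within distance $R$ of $o$, and all points $z$ lie within distance $2R$ of $o$. This subtree is also shattered by the untruncated functions $d(\theta,\cdot)/R$, because truncation is inactive at left turns.

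Lift $\theta-o$ and $z-o$ to vectors $x,x'\in\{0,1\}^M$ with $|x|\le R$ and $|x'|\le2R$. Nonzero codewords have weight above $10R$, so $d(\theta,z)$ is the Hamming distance between $x$ and $x'$. Therefore
\[
\frac{d(\theta,z)}R=\Bigl\langle\Bigl(\frac x{\sqrt R},\frac{|x|}R,1\Bigr),\Bigl(\frac{-2x'}{\sqrt R},1,\frac{|x'|}R\Bigr)\Bigr\rangle=:\ip{u_\theta}{v_z},
\]
with $\|u_\theta\|^2\le3$ and $\|v_z\|^2\le13$. Follow a uniformly random path in the subtree, with nodes $(z_i,y_i)$, witness $\theta$, and signs $\sigma_i$ that are positive at right turns. Each $\sigma_i$ is independent of the nodes up to and including the $i$-th. Hence
\[
\frac{D\gamma}2\le\E\sum_i\sigma_i\bigl(\ip{u_\theta}{v_{z_i}}-y_i\bigr)\le\sqrt3\,\E\Bigl\|\sum_i\sigma_iv_{z_i}\Bigr\|\le\sqrt{39D}.
\]
So $D\le156/\gamma^2$. Adding $h_0$ raises the dimension by at most one, since $h_0$ cannot be a witness in both subtrees of a root. The loss class thus has $\sfat_\gamma\le2+156/\gamma^2$.

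\emph{Proof of (a).} Restrict the problem to $h_0$ and the components with $M\le M_0$. Lemma~\ref{lem:cited}(c), with $\gamma=m^{-1/2}$, gives regret $O(\sqrt m\log^{3/2}m)$, uniformly in $M_0$. Let $M_0\to\infty$ along a diagonal subsequence on which the probability of each hypothesis after each history converges. Assign any missing mass to $h_0$. On a fixed sequence, all but finitely many hypotheses have loss $1$ throughout, so the limiting learner obeys the same regret bound.

Now let $m=b^2$ with $b\ge2$. For each offset $j\in\{0,\dots,b-1\}$, divide the rounds $j+1,\dots,j+b(b-1)$ into $b-1$ blocks of length $b$. Feed the learner of horizon $b-1$ one uniformly random instance from each completed block. Throughout the next block, play its current distribution, averaged over these random choices. In the $b$ rounds outside the blocks, play the distribution of the nearest block. The regret is $O(b\cdot\sqrt b\log^{3/2}b)+b$. Finally, average the $b$ learners obtained from the different offsets. At most one of them changes between consecutive rounds, so $\tv(P_t,P_{t+1})\le1/b$.

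\emph{Proof of (b).} Fix $n$, $\lambda$ and the batch learner, and let $M\to\infty$. Put $p=10^{-3}$. Let $X_1$ be uniform on $\mathbb F_2^M$, and obtain $X_{t+1}$ from $X_t$ by flipping each bit independently with probability $p'$. Obtain $W_t$ from $X_t$ by flipping each bit independently with probability $p$. Let $Z_t=W_t+C_M$. We compare $p'=0$ with $p'=M^{-2/3}$.

In both cases, the $M$ columns of the array with rows $W_1,\dots,W_n$ are i.i.d. The two column laws on $\{0,1\}^n$ differ by at most $nM^{-2/3}$ at each point, and both are at least $p^n$ at each point. Bounding relative entropy by the $\chi^2$-divergence, the relative entropy between the two arrays is at most
\[
M\cdot2^np^{-n}n^2M^{-4/3}\longrightarrow0 .
\]
Let $q$ be the probability that the learner outputs $h_0$ when $p'=0$. By Pinsker's inequality, this probability is $q+o(1)$ when $p'=M^{-2/3}$.

Suppose $p'=0$. Given $X_1$, the source is i.i.d., and the hypothesis $X_1+C_M$ has risk at most $pM/R=1/10$. So $h_0$ is suboptimal by at least $2/5$. Since $\cH=\cF$, no output has negative excess risk. Hence, for some value of $X_1$, we obtain an i.i.d.\ source on which the excess risk is at least $2q/5$.

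Suppose $p'=M^{-2/3}$. Then $X_t+C_M$ is a stationary symmetric random walk on $V_M$. Its eigenfunctions are the characters indexed by $\chi\in C_M^\perp$, with eigenvalues $(1-2p')^{|\chi|}$. For $\chi\ne0$, these lie between $0$ and $\exp(-M^{1/3}/5)$, which is below $\lambda$ for large $M$. By Lemma~\ref{lem:mix}, $(Z_t)$ is a stationary source with $\alpha(\tau)\le\lambda^\tau$. Its marginal is uniform on $V_M$. A ball of radius $R$ contains at most $2^{0.09M}$ of the $2^{M/2}$ points. So every hypothesis other than $h_0$ has risk $1-o(1)$, and the excess risk is at least $(1-q)/2-o(1)$.

Since $\max\{2q/5,(1-q)/2\}\ge2/9>1/5$, one of the two sources proves (b) when $M$ is large.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

Reversibility makes online-to-batch conversion valid under strong mixing, and it is attainable exactly for the privately learnable problems. This gives a precise form to the connection between privacy, stable online learning and dependent data proposed in \cite{CMS}. The connection is between \emph{problems}. We do not claim that a given private algorithm generalizes when it is run unchanged on a dependent sample.

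Privacy is sufficient for generalization under strong mixing, but it is not necessary. Thresholds on the line have uniformly bounded bracketing numbers and are not privately learnable. Theorem~\ref{th:threshold} settles what can be deduced from the growth of the sequential fat-shattering dimension. A characterization of the individual classes that generalize under strong mixing remains open.

There are also quantitative questions. Lemma~\ref{lem:toprivate} loses only polynomial factors, so a directly constructed reversible learner would give both a private learner and a strong mixing bound of comparable sample complexity. It would be useful to determine the best trade-off between regret and reversibility, starting with prediction from finitely many experts.

\end{document}
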